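# Gibbs states of the Hopfield model with binary patterns: selection of one memory, ultrametricity and low-temperature entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gibbs measure of the Hopfield model with $p\simeq\alpha N$ independent unbiased $\pm1$ patterns is described at every load $\alpha>0$ and temperature $T>0$, in zero field and with no perturbation of the Hamiltonian. As $N\to\infty$, an equilibrium configuration retrieves at most one pattern, and almost all configurations of a given sample retrieve the same one. With or without retrieval, the overlaps form a Ruelle cascade up to signs. Its order parameter can be read off from a single configuration of a single sample. Limits are taken along subsequences if the variational formula for the free energy, which we use as an input, has several maximizers. The entropy is the sum of a one-spin entropy and the cluster entropy of Nakanishi and Takayama. For $T\le\min(1/2,\alpha/4)$ we deduce $1-q_{\rm EA}\le36T^2/\alpha$, which proves their expectation that $1-q$ vanishes faster than $T$.

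## 1. Introduction

An associative memory stores many patterns in one set of couplings. In the model of Hopfield [1] the neurons are Ising spins, and a pattern is retrieved when the spins have a macroscopic overlap with it. Amit, Gutfreund and Sompolinsky [2] treated the model by the replica method. They predicted a paramagnetic phase, a retrieval phase and a spin-glass phase, the last of which sets in at $T_{\rm SG}=1+\sqrt\alpha$.

Nakanishi and Takayama (NT) [3] sought a theory of the individual sample, like that of Thouless, Anderson and Palmer (TAP) [4] for the Sherrington–Kirkpatrick (SK) model. By summing rings of couplings of all lengths they obtained the reaction coefficient $\theta(1-q)$ and the entropy per spin $S_{\rm cluster}(q)$, where $\beta=1/T$ and

$$\theta(c)=\frac{\alpha\beta c}{1-\beta c},\qquad S_{\rm cluster}(q)=-\frac\alpha2\Big\{\ln[1-\beta(1-q)]+\frac{\beta(1-q)}{1-\beta(1-q)}\Big\}.\tag{1}$$

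Since $S_{\rm cluster}$ is negative, they expected that the true solution has $1-q=o(T)$. Their analysis of the eigenmodes concerned $T\ge T_{\rm SG}$, and they left the retrieval phase open.

Rigorous work on the Gibbs measure has mostly required high temperature or small load [5,6]. For small $\alpha$ and low $T$ the measure is known to concentrate near the patterns and their reverses. That a single pattern carries the weight was proved by Bovier and Mason [7] when $p$ grows very slowly. Recently Ali, Boursier, Chen, Ho, Issa and Mourrat [8] found the limiting free energy for all $\alpha$ and $T$; see also [9,10]. They expect that a configuration retrieves at most one pattern. The free energy alone does not tell how the weight is shared among competing states.

For Gaussian spin glasses, Panchenko [11,12] derived ultrametricity from the Ghirlanda–Guerra (GG) identities, which are usually enforced by a perturbation. Aronow and Lopatto [13] removed the perturbation for mixed even $p$-spin models. These results do not cover the Hopfield model, whose couplings are neither Gaussian nor independent, and whose patterns can condense.

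The purpose of this paper is to describe the Gibbs measure of the unperturbed zero-field model with $\pm1$ patterns, for all $\alpha,T>0$. Theorem 1 shows that a sample selects at most one memory. It identifies every limit of the overlap array in terms of the maximizers in [8], and shows that one configuration determines the overlap distribution. Theorem 2 shows that $S_{\rm cluster}$ is an exact part of the equilibrium entropy, and bounds $1-q$ and the entropy by multiples of $T^2$ at low temperature.

In section 2 we derive identities for chains of couplings. In section 3 we show that they force ultrametricity within a thermodynamic phase. Section 4 treats the full Gibbs measure and section 5 the entropy. Section 6 contains some discussion.

## 2. Derivation of the Ring Identities

Let $\xi_i^\mu$ ($i\le N$, $\mu\le p$) be independent uniform signs, with $p/N\to\alpha$. For $\sigma\in\{\pm1\}^N$ put $s=\sigma/\sqrt N$, $e_\mu=\xi^\mu/\sqrt N$ and $m_\mu=e_\mu\cdot s$. The Gibbs measure is

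$$G(\sigma)=Z^{-1}2^{-N}\exp\Big(\frac{\beta N}2\sum_\mu m_\mu^2\Big).\tag{2}$$

We write $\langle\cdot\rangle$ for the average over independent replicas $\sigma^1,\sigma^2,\dots$, and $\mathbb E$ for the sample average.

We *mark* one index $\nu\in\{0,\dots,p\}$, where $e_0=0$, and put

$$e=e_\nu,\qquad K=K_\nu=\sum_{\mu\ne\nu}e_\mu e_\mu^{\mathsf T}.$$

Thus $K_0-p/N$ is the interaction matrix. We use the Marchenko–Pastur law, the convergence of the extreme eigenvalues, and the boundedness of all moments of $\|K_0\|$ [14]. In pointwise bounds, $C$ may depend polynomially on $\|K_0\|$. Until section 4 the mark is fixed.

The *data* of $\sigma^1,\dots,\sigma^n$ are the numbers

$$u^{\mathsf T}K^ju'\quad(j\ge0,\ u,u'\in\{e,s^1,\dots,s^n\}),\qquad \sum_{\mu\ne\nu}m_\mu(\sigma^a)^4\quad(a\le n).$$

Limiting data are *clean* if the quartic sums vanish.

Let $\nabla_\ell f$ be half the difference of $f$ between $\xi_\ell=1$ and $\xi_\ell=-1$, where $\ell=(\mu,i)$. For an entry $M$ of the data, the first derivative in $\xi_\ell$ is a finite sum of terms $N^{-1/2}v_\mu u_i$, with vectors $u,v$ of norm at most $C$. Higher derivatives are bounded by sums of terms $CN^{-1}(v_\mu^2+u_i^2)$. Hence

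$$|\nabla M|^2\le C/N.\tag{3}$$

As a tool we shall use *weakly perturbed systems*. They consist of one or two copies of (2), with a term $V_N$ added to the exponent, where $\mathbb E\max_\sigma|\nabla V_N|^2=o(N)$. Any further randomness in $V_N$ is independent of the patterns and is frozen by conditioning. For two copies, a replica is a pair of configurations and the array entries below are $2\times2$ blocks.

By Jensen's inequality, the squared decreases of $\ln Z$ under single flips of the $\xi_\ell$ sum to at most $4\max_\sigma|\nabla(\text{exponent})|^2$. The Efron–Stein inequality gives $\operatorname{Var}\ln Z=O(N)$. If this maximum is $O(N)$ in every $L^r$, the moment form of that inequality [15, chapter 15] gives

$$\mathbb P(\ln Z>\mathbb E\ln Z+\delta N)=O(N^{-r})\qquad\text{for all }\delta,r>0.\tag{4}$$

Take a subsequence along which the data of all replicas converge in law under $\mathbb E\langle\cdot\rangle$. Let $\mathcal F_n$ be generated by the limiting data of the first $n$ replicas. For arrays whose $(a,b)$ entry is a function of the data of replicas $a$ and $b$, we write $A*B=D$ if

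$$D_{ab}=\sum_{c\le n}A_{ac}B_{cb}-n\,\mathbb E[A_{a,n+1}B_{n+1,b}\mid\mathcal F_n]\qquad\text{for all }n\text{ and }a,b\le n.\tag{5}$$

Either factor may also be a vector. This is the matrix product of the replica method, and the identity array $I$ is its unit.

The product is associative. If $A*B$ and $B*C$ are arrays, then both bracketings of $A*B*C$ equal the conditional expectation of

$$\sum_{c,d\le n}W_{cd}-n\sum_{c\le n}(W_{c,n+1}+W_{n+1,c})-nW_{n+1,n+1}+n(n+1)W_{n+1,n+2},$$

where $W_{cd}=A_{ac}B_{cd}C_{db}$.

Define polynomials $U_j$ by

$$\sum_{j\ge1}z^jU_j(\kappa)=\frac{\beta z\kappa}{1-(\kappa-1-\alpha)z+\alpha z^2}.\tag{6}$$

Let $Q_{ab}$, $(\Phi_j)_{ab}$, $\mathbf m_a$ and $(\mathbf u_j)_a$ be the limits of $s^a\cdot s^b$, $s^{a\mathsf T}U_j(K)s^b$, $e\cdot s^a$ and $e^{\mathsf T}U_j(K)s^a$. Put $\Phi_0=I$. In Appendix A we prove that a weakly perturbed system with clean limiting data satisfies

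$$\Phi_j=\beta Q*(\Phi_j+\alpha\Phi_{j-1}),\qquad \mathbf u_j^{\mathsf T}=\beta\,\mathbf m^{\mathsf T}*(\Phi_j+\alpha\Phi_{j-1})\qquad(j\ge1),\tag{7}$$

$$\mathbf u_1=\alpha\beta\,\mathbf m+\beta Q*\mathbf u_1,\qquad \mathbf m^{\mathsf T}*\mathbf u_1=0,\qquad \mathbf m^{\mathsf T}*(\mathbf u_2+\alpha\mathbf u_1)=0.\tag{8}$$

Let $A=\alpha I+\Phi_1$. Transposing (7) gives $A*(I-\beta Q)=\alpha I$. By induction each $Q*\Phi_j$ is an array, and

$$(I-\beta Q)*\Phi_{j+1}=\alpha\beta\,Q*\Phi_j.\tag{9}$$

Multiplication by $A$ gives $\Phi_{j+1}=\Phi_1*\Phi_j$. It then follows from (7) that $\mathbf u_2+\alpha\mathbf u_1=A*\mathbf u_1$. With $\mathbf u_1^{\mathsf T}=\beta\mathbf m^{\mathsf T}*A$ and (8), we arrive at

$$\Phi_j*\Phi_l=\Phi_{j+l},\qquad \mathbf u_1^{\mathsf T}*\mathbf u_1=0.\tag{10}$$

For polynomials $g$ in the function $\theta$ of (1), we define $\Psi(g)$ linearly by $\Psi(\theta^j)=\Phi_j$.

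## 3. Overlap Structure Within One Phase

### 3.1 One and two configurations

Let $M^*$ be a value of the data of $k\in\{1,2\}$ configurations. Let $d_l$ be the squared distance from $M^*$ in the first $l$ entries. We call $M^*$ *accessible* for a given weakly perturbed system if, along a subsequence,

$$N^{-1}\mathbb E\ln\langle e^{-Nd_l}\rangle\to0\qquad\text{for every }l.$$

Every point in the support of a limiting law of the data is accessible. Indeed, with probability bounded below, the event $d_l<\delta$ has Gibbs weight bounded below, and both log partition functions concentrate.

We *pin* the system to an accessible $M^*$ by adding $-\epsilon_NNd_{l_N}$ to the exponent. Here $\epsilon_N\to0$ slowly and $l_N\to\infty$ still more slowly, so that the term is a weak perturbation by (3). By Jensen's inequality, $\epsilon_NN\,\mathbb E\langle d_{l_N}\rangle$ in the pinned system is at most the decrease of $\mathbb E\ln Z$ caused by pinning. The pinned data therefore converge to $M^*$. This remains true after adding any term that changes $\mathbb E\ln Z$ by $o(\epsilon_NN)$, both with and without pinning.

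Write $Dg(C)[\cdot]$ for the derivative of the matrix function $g$ at $C$.

**Lemma 1.** *Let $M^*$ be clean and accessible. There are a distribution function $x$ on $[0,1]$ and a nondecreasing path $L$ of symmetric $k\times k$ matrices, with $L(0)=0$ and $\operatorname{tr}L(q)=kq$, such that $\chi(q)=\int_q^1xL'$ has all eigenvalues below $1/\beta$, and the $k\times k$ matrix $\Psi(g)$ computed from $M^*$ equals*

$$g(0)I+\int_0^1Dg(\chi(q))[L'(q)]\,dq.\tag{11}$$

*Proof.* Pin $k$ copies to $M^*$. Add Panchenko's Gaussian perturbation for vector spins [16], with strength $N^{2/5}$. It is independent of the patterns and changes $\mathbb E\ln Z$ by $O(N^{4/5})$. Hence the data still converge to $M^*$, and (7) holds.

Since $\operatorname{Var}\ln Z=O(N)$, the parameters of the perturbation can be chosen so that the GG identities of [16] hold in the limit [12, section 3.2]. That proof allows test functions depending on the patterns. Its self-overlap terms cancel because $Q_{aa}$ is constant.

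Put $T_{ab}=k^{-1}\operatorname{tr}Q_{ab}$. Then $T$ is nonnegative and ultrametric [11,12], and it satisfies the GG identities conditionally on $\mathcal F_n$. The synchronization theorem [16] states that $Q_{ab}=L(T_{ab})$ for a nondecreasing path $L$ of positive semidefinite matrices. We set $L(0)=0$ and $L(1)=Q_{11}$, and interpolate linearly off the support of $T_{12}$.

Let $x(q)=\mathbb P(T_{12}\le q)$ and $Y_{ab}(q)=1\{T_{ab}>q\}$. Let $\mathbb 1$ be the array with all blocks equal to the identity. The GG identities and ultrametricity give

$$Y(q)*\mathbb 1=x(q)\mathbb 1,\qquad Y(q)*Y(q')=x(q\vee q')\,Y(q\wedge q').\tag{12}$$

Define $\widetilde\Psi(g)=g(0)I+\int_0^1Dg(\chi)[L']\,Y(q)\,dq$. We have $\int_q^1x\,Dg(\chi)[L']=g(\chi(q))-g(0)$. So (12) and the Leibniz rule show that $\widetilde\Psi$ is multiplicative. It sends the identity function to $Q$.

Next, $Q*\mathbb 1=\chi(0)\mathbb 1$. Multiply $A*(I-\beta Q)=\alpha I$ by $\mathbb 1$, take $n=1$ and average:

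$$\big(\alpha I+\mathbb E(\Phi_1)_{11}-\mathbb E(\Phi_1)_{12}\big)\big(I-\beta\chi(0)\big)=\alpha I.$$

The first factor is positive definite, because $\Phi_1$ is an exchangeable Gram array. Thus $\beta\chi(0)\prec I$. We may therefore multiply (9) by $\widetilde\Psi(1/(1-\beta c))$, and induction gives $\Phi_j=\widetilde\Psi(\theta^j)$. The diagonal block is (11). ∎

For $k=1$ we have $\chi(q)=\int_q^1x$, and (11) becomes

$$(\Phi_j)_{11}=\int_0^1(\theta^j)'(\chi(q))\,dq.\tag{13}$$

Polynomials in $\theta$ are dense in $C^1$ on compact subsets of $[0,1/\beta)$. Hence the numbers (13) determine the image of Lebesgue measure under the monotone function $\chi$, and so they determine $x$. For the same reason, (11) extends $\Psi(g)$ uniquely to $g\in C^1[0,1/\beta)$.

For $k=2$ we prove the following inequality in Appendix B.

**Lemma 2.** *Suppose the two diagonal entries of (11) agree for all $g$. Then $|\Psi(g)_{12}|\le\Psi(g)_{11}$ whenever $g$ is nondecreasing and $g(0)=0$.*

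### 3.2 Three configurations

The *Ruelle cascade array* with distribution function $x$ is the exchangeable ultrametric array $(q_{ab})$ with $q_{aa}=1$ that satisfies the GG identities and has $\mathbb P(q_{12}\le q)=x(q)$. These properties determine its law [12, chapter 2]. Put

$$\vartheta(q)=\int_0^q\theta'(\chi(q'))\,dq'=\int_0^q\frac{\alpha\beta\,dq'}{(1-\beta\chi(q'))^2}.\tag{14}$$

**Lemma 3.** *Let an exchangeable array of limiting data satisfy (7) and (8). Suppose that $(\Phi_j)_{aa}$ is given by (13) with a nonrandom $x$, that $\mathbf m_a^2$ and $\mathbf m_a(\mathbf u_1)_a$ are nonrandom, and that the data of two replicas almost surely have the form (11). Then there are signs $\eta_a$ such that*

$$Q_{ab}=\eta_a\eta_bq_{ab},\qquad(\Phi_1)_{ab}=\eta_a\eta_b\,\vartheta(q_{ab}),$$

*where $(q_{ab})$ is the Ruelle cascade array of $x$. If $\mathbf m\ne0$, one can take $\eta_a=\operatorname{sgn}\mathbf m_a$, and*

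$$\mathbf u_1=\frac{\alpha\beta}{1-\beta\chi(0)}\,\mathbf m.\tag{15}$$

*Proof.* Splitting $g'$ into its positive and negative parts, Lemma 2 gives $|\Psi(g)_{12}|\le\int_0^1|g'(\chi(q))|\,dq$. Hence

$$\Psi(g)=g(0)I+\int_0^1g'(\chi(q))\,Y(q)\,dq,\qquad|Y_{ab}|\le1,\quad Y_{aa}=1,$$

for symmetric arrays $Y(q)$ that depend on $q$ only through $\chi(q)$.

By this bound, (10) extends to $\Psi(g)*\Psi(f)=\Psi(gf)$ for $C^1$ functions. Since $\beta c(\alpha+\theta)=\theta$, equation (7) extends to $Q*\Psi(f)=\Psi(cf)$. In particular $Q=\int_0^1Y(q)\,dq$.

As $g$ and $f$ are arbitrary, multiplicativity gives the second identity in (12) for almost all $(q,q')$. At Lebesgue points of $q\mapsto Y_{12}(q)\in L^2$ where $x$ is continuous, it follows that

$$Y*Y=xY,\qquad Y=Y(q),\quad x=x(q).\tag{16}$$

We show that $Y$ takes only the values $0$ and $\pm1$. Write $t=Y_{12}$, $u=Y_{13}$, $v=Y_{23}$ and $\pi=\mathbb P(|t|=1)$. Equation (16) with $n=1$ and $n=2$ gives

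$$\mathbb E(1-t^2)=x,\qquad2\mathbb E[u^2|\mathcal F_2]=2\mathbb E[v^2|\mathcal F_2]=1+t^2-x,\qquad2\mathbb E[uv|\mathcal F_2]=(2-x)t.\tag{17}$$

Thus $2\mathbb E[(v-tu)^2|\mathcal F_2]=(1-t^2)(1-t^2-x)$. This shows that $v=tu$ when $|t|=1$, and that

$$\mathbb E\Big[\frac{(v-tu)^2}{1-t^2};\,|t|<1\Big]=\frac{x\pi}2.\tag{18}$$

On $|v|=1$ we have $u=tv$ by exchangeability, so the integrand of (18) equals $1-t^2$ there. By (17),

$$\mathbb E[1-t^2;|v|=1]=\mathbb E[1-u^2;|t|=1]=x\pi/2.$$

This exhausts (18). Therefore $v=tu$ on the event $\{|t|<1,|v|<1\}$. Exchanging replicas 1 and 3 gives $t=uv$ on the same event, so that $t(1-u^2)=0$ there.

Consequently $0<|t|<1$ implies $|u|=1$ or $|v|=1$. In either case $1-t^2-u^2-v^2+2tuv=0$. But by (17) this expression has conditional mean $x(1-t^2)$, and $x>0$ unless $|t|=1$ almost surely. Hence $t\in\{0,\pm1\}$.

For almost all $q<q'$, the case $n=1$ of (12) and (16) gives $\mathbb EY_{12}(q)Y_{12}(q')=\mathbb EY_{12}(q')^2$. So $Y_{12}(q)=Y_{12}(q')$ whenever the latter is nonzero. Since $Q=\int Y$, we obtain

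$$Y_{ab}(q)=\operatorname{sgn}(Q_{ab})\,1\{|Q_{ab}|>q\}.$$

The rule that $v=tu$ when $|t|=1$ now gives the ultrametricity of $|Q|$ and the existence of the signs $\eta_a$. A diagonal entry of (16) reads

$$n\,\mathbb P(|Q_{1,n+1}|>q\mid\mathcal F_n)=1-x(q)+\sum_{c=2}^n1\{|Q_{1c}|>q\}.$$

These are the GG identities with distribution function $x$. The formula for $\Phi_1=\Psi(\theta)$ follows as well.

Finally let $\mathbf m\ne0$. Then $\mathbf u_1$ is a constant multiple of $\mathbf m$. By (8) the multiple is nonzero and $Q*\mathbf m=c_0\mathbf m$ for a constant $c_0$. Taking $n=1$,

$$c_0=1-\mathbb E[\operatorname{sgn}(\mathbf m_1\mathbf m_2)Q_{12}]\ge1-\mathbb E|Q_{12}|=\chi(0).$$

Associativity gives $\Psi(c^j)*\mathbf m=c_0^j\mathbf m$, and so $c_0^j\le2j\chi(0)^{j-1}$ for all $j$. Hence $c_0=\chi(0)$, which identifies the signs and proves (15). ∎

By Lemma 1, Lemma 3 applies to every weakly perturbed system whose one-replica data converge to a clean constant.

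## 4. Retrieval and Spin-Glass Phases

### 4.1 The free energy

For a probability measure $\zeta$ with compact support in $[0,1)$, let $\mathcal P_\Delta(\zeta,h)=\phi(0,h)$, where

$$-\partial_t\phi=\tfrac12\Delta\big(\phi''+\zeta([0,t])\phi'^2\big),\qquad\phi(1,y)=\ln\cosh y.\tag{19}$$

Put

$$D(t)=\int_t^1\zeta([0,t'])\,dt',\qquad\mathcal E(\zeta)=\frac12\int_0^1\Big(\frac1{D(t)}-\frac1{1-t}\Big)dt,\qquad\mathcal R(r)=\ln r-\frac{r^2-1}2.$$

For a possibly random field $\mathsf h$ define

$$f(b,\mathsf h)=\sup_{r>0}\inf_\zeta\big\{\alpha\mathcal R(r)+\mathbb E\mathcal P_{\alpha br^2}(\zeta,\mathsf h)+\alpha\mathcal E(\zeta)\big\}.\tag{20}$$

We use four results from [8, Theorems 1.1 and 1.3, Proposition 1.2, Lemma 2.1].

- **(a)** Whenever $p/N\to\alpha$, $N^{-1}\ln Z$ converges in $L^1$ to $F=\max_{h\in\mathbb R}\{f(\beta,h)-h^2/2\beta\}$. The maximum is attained in $[0,\beta]$.
- **(b)** For independent signs $\eta_j$, $f(b,\sum_{j\le k}h_j\eta_j)$ is the limit of $N^{-1}\mathbb E\ln Z$ for Gaussian patterns at inverse temperature $b$, with an extra term $N\sum_{j\le k}h_jm_j$ involving $k$ binary patterns.
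- **(c)** The infimum in (20) is attained at a unique $\zeta$.
- **(d)** For $|m|\le1$, the function $\Delta\mapsto\inf_h\{\mathcal P_\Delta(\zeta,h)-hm\}$ is concave.

We also use standard properties of (19): regularity, continuity in $\zeta$, joint convexity in $(\zeta,h)$, the stochastic control representation and the first variation [17,18]. The trial measures $\delta_0$ for $r\le1$ and $\delta_{1-1/r}$ for $r>1$ show that maximizing values of $r$ stay in a compact subset of $(0,\infty)$ when $\mathbb E|\mathsf h|$ is bounded.

Let $\mathcal H\subset[0,\beta]$ be the set of maximizers in (a). For each $h\in\mathcal H$ the maximizing $r$ is unique. To see this, put $W(\Delta,h)=\inf_\zeta(\mathcal P_\Delta+\alpha\mathcal E)$, which is convex in $h$. At a maximizing pair $(r,h)$ its derivative in $h$ must be $m=h/\beta$. Hence the inequality

$$\inf_{h'}\{W(\Delta,h')-h'm\}\le W(\Delta,h)-hm$$

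is an equality there. So $r$ also maximizes $\alpha\mathcal R(r)$ plus the left side, and this sum is strictly concave in $r^2$ by (d).

We denote the optimizers by $r_h$ and $\zeta_h$. Let $P_h$ be the image of $\zeta_h$ under

$$t\mapsto q(t)=\frac1{\beta r_h^2}\int_0^t\frac{dt'}{D(t')^2}.\tag{21}$$

### 4.2 A configuration retrieves at most one pattern

We return to the unperturbed model (2). Take a subsequence along which the decreasing rearrangement of $(|m_\mu|)$ and the sum $\sum_\mu m_\mu^2$ converge jointly in law. Let $(m_1^*,m_2^*,\dots;E^*)$ be a point in the support of the limit. Put $\mathsf h_k=\beta\sum_{j\le k}m_j^*\eta_j$ and $h_k^2=\mathbb E\mathsf h_k^2$. We claim that for $b>0$

$$F\le f(b,\mathsf h_k)-\frac{h_k^2}{2\beta}+\frac{\beta-b}2\Big(E^*-\frac{h_k^2}{\beta^2}\Big)+Cm^*_{k+1},\tag{22}$$

with $C$ independent of $k$. The argument follows the reduction to Gaussian patterns in [8].

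Choose $\delta>m_{k+1}^*$ and a smooth compactly supported $\omega(y)\le y^2/2$, with equality on $[-1,1]$. Near the chosen point, up to $(2p)^k$ choices of indices and signs, the exponent of (2) divided by $N$ is arbitrarily close to

$$b\sum_{\mu>k}\delta^2\omega(m_\mu/\delta)+\beta\sum_{j\le k}m_j^*m_j\tag{23}$$

plus the two middle terms of (22). This neighbourhood has weight bounded below with probability bounded below. By (4), the polynomial number of choices costs nothing.

Now interpolate the patterns $\mu>k$ in (23) to Gaussian ones, as in [19]. The third derivative of the log partition function in $\xi_i^\mu$ is at most

$$C\big(\delta\langle m_\mu^2\rangle+\delta/N+1/(\delta N^2)\big).$$

A bounded change of this entry changes Gibbs weights by a bounded factor. Summing over entries, the free energy per spin changes by at most $C\delta+o(1)$. Replacing $\omega$ by $y^2/2$ and using (b) proves (22).

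Take $b=\beta$. Let $r_k$ be optimal for $f(\beta,\mathsf h_k)$, and let $\zeta_k$ be the minimizer for $r_k$ and the constant field $h_k$. Then (22) and (a) give $\mathcal P(\zeta_k,h_k)\le\mathbb E\mathcal P(\zeta_k,\mathsf h_k)+Cm_{k+1}^*$. Letting $k\to\infty$ along a subsequence, we obtain

$$\mathcal P_\Delta(\zeta,h_\infty)\le\mathbb E\mathcal P_\Delta(\zeta,\mathsf h_\infty)\tag{24}$$

for some $\Delta>0$ and some $\zeta$.

However, $\mathcal P_\Delta(\zeta,h)$ is strictly concave in $h^2$. Indeed, $w=\phi'''$ solves

$$-\partial_tw=\tfrac12\Delta\big(w''+2\zeta([0,t])\phi'w'+6\zeta([0,t])\phi''w\big).$$

It vanishes at $y=0$ and is negative for $t=1$, $y>0$. By the Feynman–Kac formula it is negative for all $y>0$, so $\phi'(0,y)/y$ is strictly decreasing.

Thus (24) forces $\mathsf h_\infty^2$ to be constant, which means $m_2^*=0$.

Now (22) with $k=1$ and $b=\beta$ shows that $h=\beta m_1^*\in\mathcal H$, and that (22) is then an equality. Differentiating in $b$, using the uniqueness of $r_h$, gives

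$$\beta\big(E^*-m_1^{*2}\big)=\alpha(r_h^2-1).\tag{25}$$

Let $\nu(\sigma)$ be the index of the largest $|m_\mu(\sigma)|$ if this exceeds $\delta_N$, and let $\nu(\sigma)=0$ otherwise. Here $\delta_N\to0$ so slowly that $\nu(\sigma)=0$ corresponds in the limit to $h=0$. The limiting data of $\sigma$ with mark $\nu(\sigma)$ are clean. They are accessible for the fixed mark 0 or 1, since by (4) the choice among $p$ marks again costs nothing.

### 4.3 Identification of the order parameter

Let $M^*$ be such a value of the data, and let $x,\chi,\vartheta$ be given by (13) and (14). We show that $x$ is the distribution function of $P_h$, by a one-sided form of the cavity scheme of [20].

Write $r=r_h$ and $\Delta=\alpha\beta r^2$. By (25), $\alpha r^2=\alpha+\vartheta(1)$. Let $\zeta$ be the law of $t=\vartheta(q)/\alpha r^2$ when $q$ has distribution function $x$. Direct integration gives

$$D(t)=\frac1{r^2(1-\beta\chi(q))},\qquad\ln r+\mathcal E(\zeta)=\frac\beta2\int_0^1\frac{dq}{1-\beta\chi(q)},\tag{26}$$

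and shows that (21) is the inverse of $q\mapsto t$. It remains to prove $\zeta=\zeta_h$.

Pin the system to $M^*$. Put $n=\lceil\epsilon_N^4N\rceil$ and $N'=N+n$. We perform three operations in turn:

1. Lower the coefficient of $\sum_\mu(\xi^\mu\cdot\sigma)^2$ from $\beta/2N$ to $\beta/2N'$.
2. Add $n$ neurons, one at a time.
3. Add $\lfloor\alpha n\rfloor$ patterns, one at a time, with each new term in the exponent cut off smoothly at a fixed level $\Lambda$.

The pinning term always involves only the original variables. The final partition function is at most that of the model (2) of size $N'$. If $\epsilon_N\to0$ slowly enough, the errors in (a) and in accessibility are $o(n)$. So the total gain in $\mathbb E\ln Z$ is at most $n(F+o(1))$.

After summing over the new spins, each intermediate system is the pinned system with a further term $V'$. It satisfies $|V'|\le C\epsilon_N^2N$ and $|\nabla V'|^2\le C\epsilon_N^4N$, where $C$ has bounded moments. This is because the new spins change the vector $(m_\mu)_{\mu\le p}$ by at most $C\epsilon_N^2$ in Euclidean norm. Hence the data converge to $M^*$ along every sequence of intermediate systems, and Lemma 3 applies to all of them.

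The first operation therefore gains $-n\,[\,h^2/2\beta+\vartheta(1)/2+o(1)\,]$.

Each of the other steps gains a quantity of the form $\mathbb E\ln\langle\exp\psi(z(\sigma))\rangle$, where $\psi\ge0$ is even and $z$ is linear in the new signs. Cutting off $\psi$ and approximating the logarithm by polynomials reduces it to finitely many replicas. The central limit theorem then applies, for a new neuron because the data are clean. The signs $\eta_a$ drop out because $\psi$ is even. For a Ruelle cascade array, the limit is the solution of the Parisi equation with terminal function $\psi$ [12, section 1.3 and chapter 2].

For a neuron, $\psi(z)=\ln\cosh z+\alpha\beta/2$. The field is $\pm h$ plus a Gaussian part with covariance $\beta\vartheta(q_{ab})$. Since $\beta\vartheta(1)+\alpha\beta=\Delta$, the gain is at least $\mathcal P_\Delta(\zeta,h)-o(1)$.

For a pattern, $\psi(z)=\beta z^2/2$ and the covariance is $q_{ab}$. The Parisi equation has the solution

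$$\frac{\beta z^2}{2(1-\beta\chi(q))}+\frac\beta2\int_q^1\frac{dq'}{1-\beta\chi(q')}.$$

Use its optimal control in the cut-off problem and let $\Lambda\to\infty$. By monotone convergence, the limiting gain is at least $\ln r+\mathcal E(\zeta)$, in view of (26).

Adding the three gains gives

$$\alpha\mathcal R(r)-\frac{h^2}{2\beta}+\mathcal P_\Delta(\zeta,h)+\alpha\mathcal E(\zeta)\le F.$$

The infimum of the left side over $\zeta$ is $F$. Hence $\zeta=\zeta_h$ by (c). Lemma 3, applied to the pinned system, also shows that $M^*$ satisfies (15) when $h>0$.

### 4.4 All configurations retrieve the same pattern

Let $w_a$ be the limit of $(e\cdot s^a)\,e^{\mathsf T}U_1(K)s^a$, computed with the mark $\nu(\sigma^a)$. By (15), $w_a>0$ exactly when replica $a$ retrieves a pattern.

Appendix A shows that $\mathbf m^{\mathsf T}*\mathbf u_1=0$ holds with the mark $\nu(\sigma^1)$, even if other replicas retrieve other patterns. Take $n=1$ and multiply by $w_1$. By section 4.2, replica 2 contributes only if it has the same mark. Hence

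$$\mathbb Ew_1^2=\mathbb E\big[w_1w_2;\ \nu(\sigma^1)=\nu(\sigma^2)\big].$$

This is the case of equality in the Cauchy–Schwarz inequality. So $w_1=w_2$, and the two marks agree with probability tending to one.

We may thus use the common mark $\nu_N$, the most probable value of $\nu(\sigma)$ in the given sample. The data are then exchangeable and clean, and all of (7) and (8) hold by Appendix A.

The second identity in (10), with $n=1$, gives in the same way $(\mathbf u_1)_1^2=(\mathbf u_1)_2^2$. Together with $w_1=w_2$, this shows that all replicas have the same $h$.

Condition on $h$. This preserves the identities, since $h$ is $\mathcal F_1$-measurable. The data of two replicas are accessible by (4), so they have the form (11). All the hypotheses of Lemma 3 now hold.

### 4.5 The eigenmodes

Let $\rho$ be the limiting eigenvalue distribution of $K-\alpha$. For $0<b<1/T_{\rm SG}$, the Marchenko–Pastur equation and partial fractions give

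$$\int\frac{\rho(d\lambda)}{z_b-\lambda}=b,\qquad\int\frac{U_j(\lambda+\alpha)\,\rho(d\lambda)}{z_b-\lambda}=\beta\Big(\frac{\alpha b}{1-b}\Big)^j,\qquad z_b=\frac1b+\frac{\alpha b}{1-b}.\tag{27}$$

Let $\pi_b$ be the probability measure proportional to $\rho(d\lambda)/(z_b-\lambda)^2$, extended to $b=0$ and $b=1/T_{\rm SG}$ by continuity. Differentiating (27) shows that $U_j(\lambda+\alpha)$ has mean $(\theta^j)'(c)$ under $\pi_{\beta c}$.

By (6), $U_j(\kappa)$ is $\kappa$ times a rescaled Chebyshev polynomial, and $|U_j|\le Cj\alpha^{j/2}$ on the limiting spectrum of $K$. So (13) implies $\theta(\chi(0))\le\sqrt\alpha$, that is, $\beta\chi(0)\le1/T_{\rm SG}$. The $U_j$ and the constants span all polynomials, so (13) identifies the spectral measure of $s^a$.

Collecting sections 4.2–4.5, we have the following result.

**Theorem 1.** *Consider the model (2) with any $\alpha,\beta>0$. Every sequence of sizes has a subsequence along which the following limits hold jointly in law. Here $\nu_N\in\{0,\dots,p\}$ depends only on the patterns, $h$ is a random element of $\mathcal H$, and the $\eta_a$ are independent uniform signs, independent of everything else.*

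*(i) For every replica, $m_{\nu_N}(\sigma^a)\to\eta_ah/\beta$ and $\max_{\mu\ne\nu_N}|m_\mu(\sigma^a)|\to0$. In the limit, $\nu_N=0$ exactly when $h=0$.*

*(ii) $N^{-1}\sigma^a\cdot\sigma^b\to\eta_a\eta_bq_{ab}$, where, given $h$, $(q_{ab})$ is the Ruelle cascade array with overlap law $P_h$.*

*(iii) Let $(\lambda_i,\mathbf v_i)$ be the eigenvalues and orthonormal eigenvectors of $K_{\nu_N}-\alpha$, and let $\chi(q)=\int_q^1P_h([0,q'])\,dq'$. Then $\beta\chi(0)\le1/T_{\rm SG}$, and for every replica*

$$\frac1N\sum_i(\mathbf v_i\cdot\sigma^a)^2\,\delta_{\lambda_i}\ \to\ \int_0^1\pi_{\beta\chi(q)}\,dq.\tag{28}$$

*The measure (28) determines $P_h$.*

If $\mathcal H$ is a single point, the limit does not depend on the subsequence. By [8, Corollary 1.5 and Proposition 1.6], $\mathcal H=\{0\}$ for $T\ge1$, while $0\notin\mathcal H$ for $\alpha<(\pi-2)^2/8\pi$ and small $T$. So both cases of (i) occur.

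## 5. Entropy at Low Temperatures

Fix a value of $h$ occurring in Theorem 1, and let $q_{\rm EA}=q_*$ be the largest point in the support of $P_h$. By (2), (25) and (26), the nonnegative quantity $-N^{-1}\ln G(\sigma^a)$ converges to

$$S=\ln2+\mathcal P_\Delta(\zeta_h,h)-\frac{h^2}\beta-\vartheta(1)+\frac{\alpha\beta}2\int_0^1\frac{dq}{1-\beta\chi}.\tag{29}$$

We use $q$ as the time variable in (19), and put $v(q)=\Delta t=\beta\vartheta(q)$ and $v_*=v(q_*)$. Let $B$ be a Brownian motion, and let

$$dX=x\,\phi'(q,X)\,dv+dB_v,\qquad X_0=h.$$

Then $\phi'(q,X_q)$ is a martingale, which starts from $h/\beta$ by section 4.1. Put $\Gamma(q)=\mathbb E\phi'(q,X_q)^2$ and $X_*=X_{q_*}$.

By (21), the first variation of $\mathcal P_\Delta+\alpha\mathcal E$ at $\zeta_h$ is $\frac12\int(\Gamma-q)\,\delta x\,dv$. Thus $P_h$ is supported on the minimizers of $q\mapsto-\int_0^q(\Gamma-q')\,dv$. It follows that

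$$\Gamma(q)=q\ \text{ on the support of }P_h,\qquad\int_0^{q_*}x\,(\Gamma-q)\,dv=0.\tag{30}$$

At the endpoint $q=0$, minimality gives $\Gamma(0)\le0$, hence equality. In particular $1-q_*=\mathbb E\operatorname{sech}^2X_*$.

Itô's formula gives $d\,\mathbb E\phi''=-x\,d\Gamma$. With (30) this yields $\mathbb E\phi''=\chi-x(\Gamma-q)$. It also gives

$$\mathcal P_\Delta=\mathbb E\ln\cosh X_*+\frac{\Delta-v_*}2-\frac12\int_0^{q_*}x\Gamma\,dv,\qquad\mathbb E[X_*\tanh X_*]=\frac{h^2}\beta+\int_0^{q_*}(x\Gamma+\mathbb E\phi'')\,dv.$$

Let $S_0=\mathbb E[\ln2\cosh X_*-X_*\tanh X_*]$ be the mean entropy of one spin in the field $X_*$. Then

$$\ln2+\mathcal P_\Delta-\frac{h^2}\beta=S_0+\int_0^{q_*}\Big(\frac{xq}2+\chi\Big)dv+\frac{\Delta-v_*}2.$$

Insert this in (29), and integrate the term $xq$ by parts using $x\,dv=-\alpha\beta\,d(1-\beta\chi)^{-1}$. The integrals over $[0,q_*]$ cancel, because

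$$\frac1{1-\beta\chi}+\frac{\beta\chi}{(1-\beta\chi)^2}-\frac1{(1-\beta\chi)^2}=0.$$

On $[q_*,1]$ we have $\chi=1-q$, and $\Delta-v_*=\alpha\beta/[1-\beta(1-q_*)]$. The remaining terms give

$$S=S_0+S_{\rm cluster}(q_*).\tag{31}$$

Now let $T\le\min(1/2,\alpha/4)$. Since $\beta(1-q_*)<1$, we have $q_*\ge1/2$. Also $v_*\ge\alpha\beta^2q_*$ and $h\le\beta$, so $h/v_*\le1/2$.

By Girsanov's theorem, the law of $X$ has density $\exp\int x\,d\phi$ with respect to Brownian motion started at $h$. So $X_*$ has density proportional to $\cosh y\cdot g(y)$, where

$$g(y)=e^{-(y-h)^2/2v_*}\;\mathbb E_{h\to y}\exp\Big(-\int\phi(q,B_{v(q)})\,P_h(dq)\Big),$$

and the expectation is over a Brownian bridge of duration $v_*$. The function $\phi(q,\cdot)$ is even and convex, so $g$ is log-concave by Prékopa's theorem.

Reflecting a path after its first zero preserves its weight. This has two consequences.

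First, $g(y)\ge g(-y)$ for $y>0$, so $(\ln g)'(0)\ge0$.

Second, under the weighted bridge from $h$ to $0$, the odd function $\phi'(q,B_{v(q)})$ has nonnegative mean, since only paths that have not yet reached zero contribute. Differentiating $g$ therefore gives $(\ln g)'(0)\le h/v_*\le1/2$.

It follows that $g(y)e^{-|y|/2}$ decreases with $|y|$ on each half-line. The mean of $|y|$ under the weight $g(y)\operatorname{sech}y$ is thus at most its mean under $e^{|y|/2}\operatorname{sech}y$, which is at most 4. The entropy of a spin in the field $y$ is at most $(1+2|y|)\operatorname{sech}^2y$. Hence $S_0\le9(1-q_*)$.

Expanding (1) in powers of $\beta(1-q_*)$ and keeping the first term, we obtain

$$0\le S\le9(1-q_*)-\tfrac14\alpha\beta^2(1-q_*)^2.$$

Finally, suppose $P_h$ is a point mass. Then $X_*$ is Gaussian with mean at most $\beta$ and variance of order $\beta^2$. This gives $1-q_*\ge c_\alpha T$, which contradicts the last inequality for small $T$. We have proved the following.

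**Theorem 2.** *For all $\alpha,\beta>0$ and along the subsequences of Theorem 1, $-N^{-1}\ln G(\sigma^a)$ converges to $S=S_0+S_{\rm cluster}(q_{\rm EA})$. If $T\le\min(1/2,\alpha/4)$, then almost surely*

$$1-q_{\rm EA}\le\frac{36\,T^2}\alpha,\qquad0\le S\le\frac{81\,T^2}\alpha.$$

*For every $\alpha>0$ and all sufficiently small $T$, the law $P_h$ is not a point mass, whether or not a pattern is retrieved.*

## 6. Discussion

Three quantities that NT obtained from the ring expansion keep an exact meaning when replica symmetry is broken. Their reaction coefficient $\theta$ governs the identities (7) and (10). Their cluster entropy enters (31) at the largest overlap. The integrand of their spin-glass susceptibility at temperature $1/b$ is, after normalization, the measure $\pi_b$. Equation (28) says that each layer $dq$ of the hierarchy contributes this paramagnetic expression at the temperature $1/\beta\chi(q)\ge T_{\rm SG}$.

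For the SK model, the expansion of the ordered state in eigenmodes was studied by Dasgupta and Sompolinsky [21], and the frozen fields and the entropy by Sommers and Dupont [22], at a physical level of rigour. The dependence of the free energy on the spectrum is known for orthogonally invariant couplings [23], and the one-copy formula (13) should be regarded as a counterpart of that theory. Lemmas 2 and 3 turn such thermodynamic information into the law of the overlaps of the unperturbed model.

Our results have several limits. We have not shown where $\mathcal H$ is a single point, nor which maximizers occur when it is not. We have only upper bounds of order $T^2$. We have treated equilibrium, and not the metastable retrieval states that define the storage capacity. We have also not derived the TAP equations for the magnetizations of individual pure states.

## Appendix A. Derivation of equations (7) and (8)

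Fix $\ell=(\mu,i)$ with $\mu\ne\nu$, and let $\mathbb E_\ell$ be the average over $\xi_\ell$. Applying $\nabla_\ell$ to the exponent gives

$$\gamma=\beta m_\mu\sigma_i+\nabla_\ell V_N+O(1/N),$$

where the first term is summed over the copies if there are two. Put $c=\nabla_\ell\ln Z$. The ratio of the $n$-replica Gibbs measures at $\xi_\ell=\pm1$ is $\exp2(\sum_a\gamma^a-nc)$. Hence, for any observable $O$, with $\bar O=\mathbb E_\ell O$,

$$\mathbb E_\ell\langle\xi_\ell O\rangle=\mathbb E_\ell\Big\langle\nabla_\ell O+\bar O\tanh\Big(\sum_{a\le n}\gamma^a-nc\Big)\Big\rangle.\tag{A1}$$

Let $\varrho(y)=\min(y^2,|y|)$ and $\bar\varrho=\mathbb E_\ell\langle\varrho(\gamma)\rangle$. The function $\varrho$ is comparable to a convex function, and $|\tanh y-y|\le\varrho(y)$. Jensen's inequality gives $|c|\le2\mathbb E_\ell\langle|\gamma|\rangle$, so $\varrho(c)\le C\bar\varrho$.

Apply (A1) with $n=1$, first to $O=1$ and then to $O=\gamma$. This shows that $c$ and $\langle\gamma\rangle$ both lie within $C\bar\varrho$ of $\mathbb E_\ell\langle\gamma\rangle$. Therefore

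$$\Big|\mathbb E\Big\langle\xi_\ell O-\nabla_\ell O-\bar O\Big(\sum_{a\le n}\gamma^a-n\gamma^{n+1}\Big)\Big\rangle\Big|\le C\,\mathbb E\Big\langle|\bar O|\Big(\sum_{a\le n}\varrho(\gamma^a)+\bar\varrho\Big)\Big\rangle.\tag{A2}$$

Let $u,u'\in\{e,s^1,\dots,s^n\}$, and let $\varphi$ be a bounded Lipschitz function of finitely many data of $n$ replicas. Take

$$O_\ell=N^{-1/2}u_iv_\mu\varphi,\qquad v_\mu=e_\mu^{\mathsf T}(w-K)^{-1}u'.$$

The resolvent is a formal series in $1/w$, and all estimates refer to one coefficient. Then $\sum_\ell\xi_\ell O_\ell=\varphi B(u,u')$, where $B(u,u')=u^{\mathsf T}K(w-K)^{-1}u'$.

The derivative counting that led to (3) gives $\sum_\ell\bar O_\ell^2\le C/N$ and $\sum_\ell(\nabla_\ell O_\ell)^2\le C/N^2$. It also gives

$$\sum_\ell\nabla_\ell O_\ell=\varphi\,\frac{p+\operatorname{tr}K(w-K)^{-1}}N\;u^{\mathsf T}(w-K)^{-1}u'+O(N^{-1/2}).$$

The term $\beta m_\mu\sigma_i$ of $\gamma^a$ contributes $\beta\varphi\,(u\cdot s^a)B(s^a,u')$. By the Cauchy–Schwarz inequality, all remaining errors sum to at most

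$$C\Big(\mathbb E\Big\langle\sum_{\mu\ne\nu}m_\mu^4\Big\rangle+N^{-1}\mathbb E\max_\sigma|\nabla V_N|^2\Big)^{1/2}+o(1),$$

which tends to zero.

Put $w=(1+z)(1+\alpha z)/z$. The Marchenko–Pastur law gives $N^{-1}\operatorname{tr}K(w-K)^{-1}\to\alpha z$. Using $w\,u^{\mathsf T}(w-K)^{-1}u'=u\cdot u'+B(u,u')$, we obtain in the limit

$$B(u,u')=\alpha z\,u\cdot u'+\beta(1+\alpha z)\,{\sum_a}^{*}(u\cdot s^a)B(s^a,u'),\tag{A3}$$

where the starred sum is understood as in (5). By (6), $\beta B(u,u')=\sum_jz^j\,u^{\mathsf T}U_j(K)u'$. The coefficients of (A3) are therefore (7) and (8). For $u=u'=e\ne0$ we use $e^{\mathsf T}U_1(K)e\to\alpha\beta$ and $e^{\mathsf T}U_2(K)e\to0$. These limits are uniform in the mark, by the Hanson–Wright inequality.

It remains to treat the mark $\nu(\sigma^1)$ in the unperturbed model. There $\gamma$ is bounded, so the Gibbs measures at $\xi_\ell=\pm1$ are comparable. The errors in (A2) then sum to at most

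$$C\,\mathbb E\Big\langle|\varphi|\sum_{\mu\ne\nu}|v_\mu|\sum_{a\le n+1}m_\mu(\sigma^a)^2\Big\rangle+o(1).\tag{A4}$$

Include in $\varphi$ a factor $\varphi_0(m_\nu(\sigma^1))$, with $\varphi_0$ vanishing near zero, and sum over $\nu\ge1$. This factor does not depend on the unmarked patterns, so it multiplies every error term. It is nonzero for at most $C\|K_0\|$ marks, so the $o(1)$ terms remain negligible. By section 4.2, only the mark $\nu(\sigma^1)$ contributes in the limit.

For the identity $\mathbf m^{\mathsf T}*\mathbf u_1=0$ we have $v_\mu=e_\mu\cdot e_\nu$, which tends to zero uniformly. So (A4) vanishes without any assumption on the other replicas.

Once the marks are known to agree, the Cauchy–Schwarz inequality shows that (A4) vanishes for every coefficient. This proves (7) and (8) on the event $h>0$.

On the event $h=0$, use the mark 0, and include in $\varphi$ a Lipschitz cutoff to $\sum_\mu m_\mu(\sigma^1)^4\le\delta$. If replica 1 retrieves no pattern, then no replica does. So (A4) vanishes as $N\to\infty$ and then $\delta\to0$.

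## Appendix B. Proof of Lemma 2

For $0\le u<1$ put $q_u=\inf\{q:x(q)>u\}$ and $C_u=\chi(q_u)$. Put $\Pi=L(q_0)\succeq0$. The matrices $C_u$ decrease with $u$. Where $x>0$, we have $L'=-\chi'/x$ and $1/x=1+\int_x^1u^{-2}du$. Hence (11) becomes

$$\Psi(g)=g(C_0)+Dg(C_0)[\Pi]+\int_0^1\big[g(C_0)-g(C_u)\big]\frac{du}{u^2},\tag{B1}$$

with an absolutely convergent integral.

Let $w_\pm=(1,\pm1)/\sqrt2$, and let $\lambda_1\ge\lambda_2$ be the eigenvalues of $C_0$. We claim that $w_\pm$ are eigenvectors of $C_0$, and of almost every $C_u$ whose top eigenvalue $\lambda(u)$ exceeds $\lambda_2$.

This is clear if $\lambda_1=\lambda_2$, so assume $\lambda_1>\lambda_2$. When $\lambda(u)>\lambda_2$, this eigenvalue is simple, because the other eigenvalue of $C_u$ is at most $\lambda_2$. Let $E_u$ be its eigenprojection, and put $z_u=(E_u)_{11}-(E_u)_{22}$. The claim is that $z_0=0$ and that $z_u=0$ for almost every such $u$.

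By monotonicity and the Rayleigh principle, $\lambda(u)=\lambda(u')$ implies $E_u=E_{u'}$. So $z_u$ is a function of $\lambda(u)$. We now equate the diagonal entries of (B1) for functions $g$ that vanish near $[0,\lambda_2]$.

For $g$ supported in $(\lambda_2,\lambda_1)$, we get $\int g(\lambda(u))z_u\,u^{-2}du=0$. So $z_u=0$ for almost every $u$ with $\lambda(u)$ in this interval.

For $g(\lambda_1)=0$ and $g'(\lambda_1)=1$, we get $z_0\operatorname{tr}(E_0\Pi)=0$. Suppose $z_0\ne0$. Then $\Pi E_0=0$, and the middle term of (B1) vanishes for all the functions under consideration. Taking $g(\lambda_1)=1$ gives

$$z_0\Big(1+\int_{\lambda(u)<\lambda_1}\frac{du}{u^2}\Big)=0,$$

a contradiction. Hence $z_0=0$. Since $z_u=z_0$ whenever $\lambda(u)=\lambda_1$, the claim follows.

Now let $g$ be nondecreasing with $g(0)=0$. For almost every $u$, either $C_u$ commutes with $C_0$, or $C_u\preceq\lambda_2I\preceq C_0$. In both cases $g(C_u)\preceq g(C_0)$. Also $g(C_0)\succeq0$. Since $w_\pm$ are eigenvectors of $C_0$, we have $w_\pm^{\mathsf T}Dg(C_0)[\Pi]w_\pm\ge0$. Thus (B1) gives

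$$\Psi(g)_{11}\pm\Psi(g)_{12}=w_\pm^{\mathsf T}\Psi(g)w_\pm\ge0.\qquad∎$$
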